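# Nonparametric homogeneity tests with hidden pairs and with dependent samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two i.i.d. samples of sizes $n\ge m$ have bounded densities $f$ and $g$ on the unit cube of $\mathbb R^d$. We ask how much a test of $f=g$ owes to the independence of one sample from the other. Under the alternative, the densities lie in Besov balls of smoothness $s_f\ge s_g$ and are separated in squared $L_2$ norm. If $\nu$ individuals are measured in both samples and their labels are lost, the minimax rate is
$$m^{-4s_g/(4s_g+d)}+(\nu/nm)^{2s_f/(2s_f+d)}.$$
For $\nu=n=m$ and $s_f=s_g$, this is the rate of density estimation. A single test attains the rate, up to an iterated logarithm in the first term, given only upper bounds on the densities and on their smoothness. We also find the exact rate, logarithms included, when the dependence between the samples is arbitrary. A test that is valid in that model suffers the loss even against independent alternatives.

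**Keywords** Homogeneity test, Broken sample, Dependent samples, Minimax rates, Adaptivity.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are i.i.d. with density $f$ and $Y_1,\dots,Y_m$ are i.i.d. with density $g$, on $[0,1)^d$. We test
$$H_0: f=g\qquad\text{against}\qquad H_1: f\in\mathcal B^{s_f},\ g\in\mathcal B^{s_g},\ \|f-g\|^2\ge\rho. \tag{1}$$
Here $\|\cdot\|$ is the $L_2$ norm, all densities are bounded by a constant $L$, and $\mathcal B^s$ is a ball of the Besov space $B^s_{2\infty}$. Throughout, $n\ge m$ and $s_f\ge s_g$.

For independent samples and $d=1$, Butucea and Tribouley [7] obtain the rate
$$r^0_m=m^{-4s_g/(4s_g+d)}.$$
They also treat pointwise, interval-wise and supremum losses, and observe that the quadratic loss is the one for which testing is faster than estimation. It is also the only one of the four whose rate could rest on the independence of the samples, since the other three statistics are controlled by the triangle inequality (see Section 4). Their quadratic statistic omits the products of $X_a$ with $Y_a$. It thus remains unbiased when these are two measurements of one individual, provided we know which observations go together. We ask what happens when we do not.

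We consider two models for the joint law of the samples.

- **Hidden pairs**, $\mathcal M_\nu(f,g)$, for $0\le\nu\le m$. There are $\nu$ i.i.d. pairs $(X,Y)$, whose law is an arbitrary coupling of $f$ and $g$. The remaining observations are independent of the pairs and of each other. Each sample is then shuffled, independently of the other. The classical model is $\mathcal M_0$.
- **Arbitrary dependence**, $\mathcal M_*(f,g)$. Each sample is i.i.d., and nothing else is assumed.

The first model describes, for instance, two anonymous waves of a survey with common respondents. If the labels were known, we could discard the $X$ from half of the pairs and the $Y$ from the other half, and recover the rate $r_m^0$.

For independent samples, the rate $r_m^0$ goes back to Ingster's work on goodness of fit [13]. See [1] for general dimension and [16] for permutation tests. Paired data with lost labels are called broken samples [8, 2], and that literature mainly concerns the dependence itself. Wang, Tang and Ye [20] construct two-sample tests for such data. The work closest to ours is [21], which shows that the minimax rate in kernel mean distance, for bounded features, remains parametric under hidden pairing. We know of no published separation rates over smoothness classes in either model.

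We determine the minimax rates of (1) in both models, up to constants, for all $n\ge m$ and all $\nu$. They can be polynomially slower than $r^0_m$. Moreover, the larger sample size and the larger smoothness, which do not appear in $r_m^0$, now enter the rate.

Section 2 defines the tests, Section 3 states the results and Section 4 comments on them. Sections 5 and 6 prove the upper and lower bounds. Two lemmas are proved in the Appendix.

## 2 Test procedures

Put $\ell=\log m$ and $D_j=2^{jd}$. Let $H_j$ be the orthogonal projection onto functions that are constant on each of the $D_j$ dyadic cubes of side $2^{-j}$. Let $P_j$ be the projection onto the span of the periodized tensor-product Daubechies scaling functions of level $j$. A projection and its kernel share the same letter. We set
$$U_X(\Pi)=\frac1{n(n-1)}\sum_{a\ne a'}\Pi(X_a,X_{a'}),$$
and define $U_Y(\Pi)$ likewise.

Low frequencies are compared by
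$$T_i=U_X(H_i)+U_Y(H_i)-\frac2{nm}\sum_{a\le n}\sum_{a'\le m}H_i(X_a,Y_{a'}).$$
We use the Haar kernel because it is nonnegative, so that hidden pairs can hardly bias $T_i$ upwards. High frequencies are compared without multiplying one sample by the other:
$$S_{jJ}=U_Y(P_J-P_j)-2U_X(P_J-P_j),\qquad j\le J.$$
For $\lambda\ge1$, let $t_j=\sqrt{\lambda D_j}/m$. Given a constant $c_0$, define
$$V_{i,j,J}=1\{T_i>c_0t_i\ \text{ or }\ S_{jJ}>c_0t_J\}.$$
The **adaptive test** $V^{\rm ad}$ is the maximum of these tests, with $\lambda=3\log\ell$, over all $i$ and all $j\le J$ in
$$\mathcal J=\{j:\ \ell\le D_j\le m^2/\ell\}.$$

Under arbitrary dependence we modify $T_i$ when $D=D_i>m/\ell$. Draw $N$ from the Poisson law of mean $m/2$, and put $\mu=m/(2D)$. Let $M_k$ be the number of $Y_1,\dots,Y_N$ in the $k$-th cube of level $i$, plus an independent Poisson variable of mean $\mu$. Let
$$G_{k,p}=\mu^{-p}M_k(M_k-1)\cdots(M_k-p+1).$$
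Denote by $\hat f_k-1$ and $\hat c_k-1$ the values on that cube of the histogram estimators of $f$ of levels $i$ and $\lfloor i/2\rfloor$. The tuning parameters are an integer $q\ge1$ and $\eta,\varepsilon>0$. With $\tau$ denoting clipping to $[-m^{-\eta},m^{-\eta}]$, put
$$\Psi_k(x)=\frac{G_{k,q}x^{1-q}-x}{q}-(G_{k,1}-x),$$
$$\Phi_k(x,y)=G_{k,2}-2xG_{k,1}+x^2-2\tau(x-y)\Psi_k(x).$$
The modified statistic is
$$\tilde T_i=\frac1D\sum_k\inf\left\{\Phi_k(x,y):\ 1\le x\le L+1,\ |x-\hat f_k|\le\varepsilon,\ |y-\hat c_k|\le\varepsilon D^{-1/4}\right\},$$
with $\tilde T_i=0$ if $N>m$. The term $\Psi_k$ counts $q$-fold collisions. It barely changes the mean of the statistic, but divides its sensitivity to $\hat f_k$ by $q$. Optimizing over a confidence set for a nuisance parameter is a device of Berger and Boos [5].

## 3 Theoretical results

### 3.1 Optimality criterion

For two models $\mathcal M,\mathcal M'$, let
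$$\mathcal R(\mathcal M,\mathcal M',\rho)=\inf_V\Big(\sup_{f\le L}\ \sup_{P\in\mathcal M(f,f)}P(V=1)+\sup_{(f,g)\in H_1}\ \sup_{P\in\mathcal M'(f,g)}P(V=0)\Big),$$
where $V$ runs over randomized tests. No smoothness is required under $H_0$.

We call $r$ the **minimax rate** for $(\mathcal M,\mathcal M')$ if, for each $\gamma\in(0,1)$, there are $C_*,C^*>0$ such that
$$\mathcal R(\mathcal M,\mathcal M',C^*r)\le\gamma\le\mathcal R(\mathcal M,\mathcal M',C_*r)$$
for all large $m$. All asymptotic statements are for $m\to\infty$, uniformly in $n\ge m$ and $0\le\nu\le m$.

### 3.2 Assumptions

Fix $L\ge2$, $R>0$, an integer $\bar s$, and $0<s_g\le s_f<\bar s$. The wavelet is of class $C^{\bar s}$. We define the periodic Besov ball by
$$\mathcal B^s=\{f\text{ density}:\ f\le L,\ \|f-P_jf\|\le R2^{-js}\text{ for all }j\ge0\}.$$
We use the standard bounds (see [12, Chapter 4])
$$|P_j(x,y)|\le CD_j,\qquad\|P_jh\|_\infty\le C\|h\|_\infty,\qquad\|h-P_jh\|\le C2^{-j\bar s}\|\nabla^{\bar s}h\|. \tag{2}$$
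The inequality $\|\nabla P_jh\|\le C2^j\|P_jh\|$ and Poincaré's inequality on each cube give
$$\|P_jh-H_iP_jh\|\le C2^{j-i}\|P_jh\|. \tag{3}$$
We fix $j_0\ge0$ such that $C2^{-j_0}\le1/2$ in (3). Unless stated otherwise, constants may depend on $d,L,R,s_f,s_g,\gamma$ and the wavelet.

### 3.3 Main results

The assumptions of Section 3.2 are in force, and $n\ge m$.

**Theorem 1.** *The minimax rate for $(\mathcal M_\nu,\mathcal M_\nu)$ is*
$$r^0_m+\Big(\frac{\nu}{nm}\Big)^{\frac{2s_f}{2s_f+d}}.$$
*It is also the minimax rate for $(\mathcal M_0,\mathcal M_\nu)$.*

**Theorem 2.** *Let $c_0$ be large enough, depending only on $d$, $L$ and the wavelet. The first-type error of $V^{\rm ad}$ tends to $0$ uniformly over all the models $\mathcal M_\nu$. Its second-type error over $\mathcal M_\nu$ tends to $0$ if, for a sufficiently large constant $C$,*
$$\rho\ge C\Big[\Big(\frac{m}{\sqrt{\log\log m}}\Big)^{-\frac{4s_g}{4s_g+d}}+\Big(\frac{\nu}{nm}\Big)^{\frac{2s_f}{2s_f+d}}\Big].$$

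The iterated logarithm is the usual price of adaptation in goodness-of-fit testing [19, 14]. The second term pays no such price.

For arbitrary dependence, put
$$b(D)=\sqrt{\frac D{n\ell}}\,\log\Big(1+\sqrt{\frac{D\ell}m}\Big).$$
This function is increasing, $b(xD)\le xb(D)$ for $x\ge1$, and $b(D)\le D/\sqrt{nm}$. With $\Lambda=\log(eD\ell/m)$,
$$b(D)\asymp\frac D{\sqrt{nm}}\ \text{ if }D\le\frac m\ell,\qquad b(D)\asymp\Lambda\sqrt{\frac D{n\ell}}\ \text{ if }D>\frac m\ell. \tag{4}$$
Define $D_*$ and $\delta$ by $\delta=D_*^{-2s_f/d}=b(D_*)$. Then $\delta\le m^{-2s_f/(2s_f+d)}$. For $x=D_*\ell/m$, the defining equation reads
$$x^{1+4s_f/d}\log^2(1+\sqrt x)=\omega,\qquad\text{where }\ \omega=\frac{n\,\ell^{\,2+4s_f/d}}{m^{1+4s_f/d}}.$$
Hence
$$\delta\asymp\begin{cases}(nm)^{-\frac{s_f}{2s_f+d}}&\text{if }\omega\le1,\\[4pt] \Big(\dfrac{\log^2(e\omega)}{n\log m}\Big)^{\frac{2s_f}{4s_f+d}}&\text{if }\omega>1.\end{cases}$$

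**Theorem 3.** *The minimax rate for $(\mathcal M_*,\mathcal M_*)$ is $r^0_m+\delta$. It is also the minimax rate for $(\mathcal M_*,\mathcal M_0)$.*

**Corollary 1.** *(a) Let $\nu=n=m$. In both models, $r^0_m$ is attainable if and only if $s_f\ge2s_g$. Otherwise the minimax rate is $n^{-2s_f/(2s_f+d)}$.*

*(b) Let $s_f=s_g=s$. Then $r^0_m$ is attainable if and only if the condition in Table 1 holds.*

| Model | Smoothness | Condition |
|---|---|---|
| $\mathcal M_\nu$ | $s>0$ | $\nu\lesssim n\,m^{-d/(4s+d)}$ |
| $\mathcal M_*$ | $s>d/4$ | $n\gtrsim m^{(4s+3d)/(4s+d)}$ |
| $\mathcal M_*$ | $s=d/4$ | $n\gtrsim m^2(\log\log m)^2/\log m$ |
| $\mathcal M_*$ | $s<d/4$ | $n\gtrsim m^2\log m$ |

Table 1: When independence can be dropped at no cost in rate

Part (a) and the first row follow by comparing the two terms of the rate. For the other rows, put $D^\circ=m^{2d/(4s+d)}$. The properties of $b$ show that $\delta\lesssim r_m^0$ is equivalent to $b(D^\circ)\lesssim\sqrt{D^\circ}/m$, and (4) gives the stated conditions.

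## 4 Discussion

**Origin of the rates.** Consider the two histograms on one cube out of $D$. A random perturbation of variance $v$, common to $f$ and $g$, gives them covariance $v$. Independent perturbations give covariance zero. Each sample alone has the same law in the two cases, so the test must rely on this covariance. Hidden pairs can imitate it up to $v\asymp\nu D/(nm)$, and arbitrary dependence can do so up to $v\asymp b(D)$. Both densities are perturbed, so the constraint $v\lesssim D^{-2s/d}$ applies with the larger smoothness.

**Power and validity.** Pairs can create only a negligible negative covariance. They can therefore hide a difference but not fabricate one, and $V^{\rm ad}$ pays only for the pairs that are present. Arbitrary dependence can fabricate a difference. By the second assertion of Theorem 3, protecting the level against it costs the full term $\delta$, even against independent alternatives.

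**The other losses of [7].** The pointwise, interval-wise and supremum tests use a seminorm $\mathcal N$ of the difference of two linear estimators. We have
$$|\mathcal N(\hat f-\hat g)-\mathcal N(E\hat f-E\hat g)|\le\mathcal N(\hat f-E\hat f)+\mathcal N(\hat g-E\hat g).$$
Each term on the right involves one sample only. The upper bounds in [7, Theorem 1] for these losses therefore hold in $\mathcal M_*$, with larger constants.

**Scope.** The ordering $n\ge m$, $s_f\ge s_g$ is that of [7, Section 7]. It is no restriction if the sizes are equal or the smoothnesses are equal. We do not treat a much larger sample drawn from the rougher density, nor adaptation in $\mathcal M_*$.

## 5 Proof of the upper bounds

Write $h=f-g$. Let $r$ be the rate to be attained; in Theorem 2 it is the expression in square brackets. In all cases $r_m^0\le r\le m^{-c}$ for large $m$.

Let $j$ and $J$ be the smallest levels such that $2^{-2js_f}\le r$ and $2^{-2Js_g}\le r$. Put $i=j+j_0$ and $Q=P_J-P_j$. Then $j\le J$ and
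$$D_i\asymp r^{-d/(2s_f)},\qquad D_i\le CD_J\asymp r^{-d/(2s_g)}\le m^{2d/(4s_g+d)}. \tag{5}$$
Thus $i,j,J\in\mathcal J$ for large $m$. In Theorems 1 and 3, $\lambda$ is a large constant depending on $\gamma$. In all three theorems, (5) gives
$$t_i+t_J\le Cr. \tag{6}$$

### 5.1 Bias bounds

As in [1], a histogram need only retain a fixed fraction of the norm. This is possible at any smoothness.

**Lemma 1.** *If $f\in\mathcal B^{s_f}$ and $g\in\mathcal B^{s_g}$, then $\|Qf\|\le R\sqrt r$ and*
$$\|h\|\le2\|H_ih\|+3\|Qg\|+6R\sqrt r.$$

*Proof.* We have $\|Qf\|\le\|f-P_jf\|\le R\sqrt r$. Also $\|h-P_jh\|\le\|Qg\|+2R\sqrt r$. By (3),
$$\|P_jh\|\le2\|H_iP_jh\|\le2\|H_ih\|+2\|h-P_jh\|.$$
Add $\|h-P_jh\|$ to both sides. ∎

### 5.2 Deviation inequalities

Let $\hat f,\hat g$ be the histograms of level $i$, and put $\Gamma_i=\langle\hat f-H_if,\hat g-H_ig\rangle$. In every model, the Cauchy–Schwarz inequality gives
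$$E|\Gamma_i|\le D_i/\sqrt{nm}. \tag{7}$$

**Lemma 2.** *Let $f,g\le L$ and $1\le\lambda\le3\log\ell$, and let $i$ and $j\le J$ be any levels in $\mathcal J$. For large $m$, the following hold with probability at least $1-Ce^{-\lambda}$, where $C$ depends only on $d$, $L$ and the wavelet. In $\mathcal M_*(f,g)$,*
$$\tfrac12\|Qg\|^2-3\|Qf\|^2-Ct_J\le S_{jJ}\le\tfrac32(\|Qg\|^2-\|Qf\|^2)+Ct_J, \tag{8}$$
$$\big|T_i+2\Gamma_i-\|H_ih\|^2\big|\le\tfrac12\|H_ih\|^2+Ct_i. \tag{9}$$
*In $\mathcal M_\nu(f,g)$, moreover,*
$$-Ct_i\le\Gamma_i\le Ct_i+\nu D_i/(nm). \tag{10}$$

**Lemma 3.** *Let $r=r^0_m+\delta$, let $i$ be the level in (5), and suppose $D_i>m/\ell$. There is a choice of $q,\eta,\varepsilon$ such that, for large $m$ and every law in $\mathcal M_*(f,g)$, with probability at least $1-\gamma/4$:*

- *$\tilde T_i\le Cr$ if $f=g\le L$;*
- *$\tilde T_i\ge\frac12\|H_ih\|^2-Cr$ if $f\in\mathcal B^{s_f}$ and $g\le L$.*

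### 5.3 Upper bound in Theorem 1 and proof of Theorem 2

Under $H_0$, (8)–(10) give $S_{jJ}\le Ct_J$ and $T_i\le3Ct_i$. For $c_0\ge3C$, each test $V_{i,j,J}$ thus has first-type error $O(e^{-\lambda})$. The adaptive test involves $O(\ell^2)$ statistics and has $e^{-\lambda}=\ell^{-3}$, so its first-type error is $O(1/\ell)$.

Under $H_1$, use the levels in (5). Since $r^{1+d/(2s_f)}\ge\nu/(nm)$, we have $\nu D_i/(nm)\le Cr$. Suppose that (8)–(10) hold and $V_{i,j,J}=0$. Then (6) and the bound on $\|Qf\|$ give
$$\|H_ih\|^2+\|Qg\|^2\le Cr. \tag{11}$$
Lemma 1 now yields $\|h\|^2\le Cr$, which is impossible when $\rho/r$ is large enough. The second-type error is therefore $O(e^{-\lambda})$. The same holds for $V^{\rm ad}$, since $V^{\rm ad}\ge V_{i,j,J}$. ∎

### 5.4 Upper bound in Theorem 3

Since $r\ge\delta$, (5) gives $D_i\le CD_*$, and hence
$$b(D_i)\le Cr. \tag{12}$$
If $D_i>m/\ell$, put $T=\tilde T_i$. Otherwise put $T=T_i$. In this second case, (4), (7), (9), (12) and Markov's inequality show that $T$ also satisfies the conclusions of Lemma 3.

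Reject $H_0$ when $S_{jJ}>c_0t_J$ or $T>c_0'r$, with $c_0'$ large. The first-type error is at most $\gamma/4+O(e^{-\lambda})\le\gamma/2$. Under $H_1$, acceptance implies (11) outside an event of probability at most $\gamma/2$. We conclude by Lemma 1. ∎

## 6 Proof of the lower bounds

It suffices to prove the lower bound for the larger term of each rate. We use the fact that the sum of the errors is at least one minus the total variation distance between a null mixture and an alternative mixture.

The term $r^0_m$ comes from Ingster's argument [13], with independent samples and $f=1$. Take $D\asymp(r_m^0)^{-d/(2s_g)}$ dyadic cubes. Let $g-1$ be a sum of smooth mean-zero bumps, one per cube, with independent random signs and $\|g-1\|^2=c_1r^0_m$. For small $c_1$, we have $g\in\mathcal B^{s_g}$. The $\chi^2$ divergence of the mixture from the uniform law is at most
$$\exp\big(m^2(c_1r_m^0)^2/(2D)\big)-1\le e^{Cc_1^2}-1,$$
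which is arbitrarily small.

### 6.1 The perturbed densities

Let $\rho_1$ be the second term of the rate. Let $j$ be the largest level with $2^{-2js_f}\ge\rho_1$, and put $D=D_j$ and $v=c_1\rho_1$. Thus
$$D\le\rho_1^{-d/(2s_f)}<2^dD,\qquad v\to0,\qquad D\to\infty.$$
Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$ and $0\le\psi\le1/2$. Let $\psi_1,\dots,\psi_D$ be its copies, of the same height, on the cubes of level $j$. For $\zeta\in\mathbb R^D$, put
$$w_\zeta=1+\sum_k\zeta_k\psi_k,\qquad f_\zeta=w_\zeta\Big/\!\int w_\zeta.$$
Let $\theta,\theta'$ be independent $\mathcal N(0,vI_D)$ vectors, and let $\Theta=[-v^{1/3},v^{1/3}]^D$. Since $D$ is polynomial in $1/v$, we have $P(\theta\in\Theta)\to1$.

**Lemma 4.** *Fix $\beta_0>0$. Suppose that $|\zeta_k(\theta)-\beta\theta_k|\le Cv^{2/3}$ for all $k$ and all $\theta\in\Theta$, where $\beta\in[\beta_0,2]$. If $c_1$ is small enough, then with probability tending to one $f_{\zeta(\theta)}$ and $f_{\zeta(\theta')}$ belong to $\mathcal B^{s_f}\subset\mathcal B^{s_g}$, and their squared distance is at least $cv$.*

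*Proof.* Write $\zeta,\zeta'$ for the two vectors and $|\zeta|^2=D^{-1}\sum\zeta_k^2$. By the law of large numbers, with probability tending to one,
$$|\zeta|\vee|\zeta'|\le3\sqrt v,\qquad|\zeta-\zeta'|\ge\beta_0\sqrt v.$$
On $\Theta$, both densities and their normalizing constants $z,z'$ tend uniformly to $1$. In particular the densities are bounded by $L$. By (2), for every $l\ge0$,
$$\|f_\zeta-P_lf_\zeta\|\le C|\zeta|\min(1,2^{(j-l)\bar s})\le C|\zeta|2^{(j-l)s_f}\le C\sqrt{c_1}\,2^{-ls_f}.$$
This proves membership. Subtracting the mean on each cube gives
$$\|f_\zeta-f_{\zeta'}\|\ge\Big\|\psi-\int\psi\Big\|\;|\zeta/z-\zeta'/z'|\ge c\sqrt v.\qquad∎$$

Conditioning a prior on $\Theta$, or on the event of Lemma 4, changes the mixture by $o(1)$ in total variation.

### 6.2 Lower bound in Theorem 1

A Gaussian fluctuation of a Poisson intensity is formally equivalent to the presence of pairs. This identity underlies the Hermite distribution [15] and Gauss–Poisson processes [17], and is an instance of Bartlett's ambiguity between heterogeneity and clustering [4]. We apply it across the two samples, with exact marginals and fixed sample sizes.

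**Step 1. The hypotheses.** Let $\nu\ge1$, $\alpha=(1-\gamma)/10$ and $c_1\le2^{-d}$. Then
$$v\le\nu D/(nm)\le D/n. \tag{13}$$
For $\theta\in[-1,1]^D$ we have $1/2\le w_\theta\le3/2$. Put
$$f^\theta=\alpha w_\theta+1-\alpha\int w_\theta.$$
This density is bounded by $L$. It equals $f_\zeta$ with $\zeta=\alpha\theta/(1+\alpha-\alpha\int w_\theta)$, so Lemma 4 applies with $\beta=\alpha$.

Draw $\theta,\theta'$ from their Gaussian laws conditioned on $[-1,1]^D$. Under the null, the samples are independent and $f=g=f^\theta$.

Under the alternative, $f=f^\theta$ and $g=f^{\theta'}$. To define the pairs, set
$$\kappa(x,y)=\alpha^2v\,\frac{nm}\nu\sum_k\psi_k(x)\psi_k(y),\qquad\kappa_1(x)=\int\kappa(x,y)\,dy.$$
By (13), $\kappa_1\le\alpha^2$. Give each of the $\nu$ pairs the density
$$\kappa(x,y)+(\alpha w_\theta-\kappa_1)(x)+(\alpha w_{\theta'}-\kappa_1)(y)+\Big(1-\alpha\!\int\! w_\theta-\alpha\!\int\! w_{\theta'}+\!\int\!\kappa_1\Big). \tag{14}$$
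The four terms are nonnegative, and the marginals are $f^\theta$ and $f^{\theta'}$.

**Step 2. Reduction to Poisson processes.** Read (14) as a mixture. Call both coordinates *active* in the first component, only $X$ in the second, only $Y$ in the third, and neither in the fourth. An unpaired observation is active if it comes from the component $\alpha w_\theta$, or $\alpha w_{\theta'}$, of its density.

Inactive observations are independent and uniform. The data are thus obtained from the two unordered sets of active points by adding uniform points and shuffling. This operation is the same under both hypotheses, so it suffices to compare the laws of these two sets.

Consider separately the pairs, the unpaired $X$'s and the unpaired $Y$'s. In each group, the number of units containing an active point is binomial. Replace it by a Poisson variable of the same mean, using the bound $d_{TV}(\mathrm{Bin}(N,p),\mathrm{Poi}(Np))\le p$ from [3]. The total cost is at most $6\alpha$ under the alternative and $3\alpha$ under the null. After this replacement, the configurations in different cubes are independent.

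**Step 3. An identity on each cube.** A configuration is a pair of finite counting measures. The finite signed measures on configurations form a commutative Banach algebra under convolution, with the total variation norm. Its unit $\mathbf 1$ is the point mass at the empty configuration.

Let $\mathbf 1+\sigma_x$ be the point mass at the configuration made of one $X$-point at $x$. Define $\sigma'_y$ similarly for one $Y$-point. A pair corresponds to $(\mathbf 1+\sigma_x)(\mathbf 1+\sigma'_y)$.

Under the alternative, the pairs with both coordinates active have intensity $\nu\kappa$. The other active points have intensities $n\alpha w_\theta-\nu\kappa_1$ and $m\alpha w_{\theta'}-\nu\kappa_1$. By the compound Poisson formula, the law on cube $k$ is the exponential of
$$\int\sigma_x(n\alpha w_\theta-\nu\kappa_1)(x)\,dx+\int\sigma'_y(m\alpha w_{\theta'}-\nu\kappa_1)(y)\,dy+\nu\iint(\sigma_x+\sigma'_y+\sigma_x\sigma'_y)\kappa(x,y)\,dx\,dy,$$
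where all integrals are over that cube. The terms in $\kappa_1$ cancel. Put
$$A=\alpha n\int\sigma_x\psi_k(x)\,dx,\qquad B=\alpha m\int\sigma'_y\psi_k(y)\,dy.$$
The null and alternative laws on the cube are then, respectively,
$$\Pi_0\exp\big(\theta_k(A+B)\big)\qquad\text{and}\qquad\Pi_0\exp\big(\theta_kA+\theta'_kB+vAB\big), \tag{15}$$
where $\Pi_0$ is a fixed probability measure.

These expressions define signed measures for all real $\theta_k,\theta'_k$. For the unconditioned Gaussian law, the power series gives $E\exp(\theta_kA)=\exp(vA^2/2)$. Hence *both expressions in (15) have the same expectation*, namely $\Pi_0\exp(v(A+B)^2/2)$.

**Step 4. Truncation.** By (13), $A$ and $B$ have norm at most $\alpha n/D\le\alpha/v$. The norm of the second expression in (15) is therefore at most
$$\exp\big(\alpha(|\theta_k|+|\theta'_k|)/v+\alpha^2/v\big).$$
The first obeys the same bound with $\theta_k'=\theta_k$. By the Cauchy–Schwarz inequality, the event $|\theta_k|\vee|\theta'_k|>1$ contributes to either expectation a measure of norm at most
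$$e^{\alpha^2/v}\big(2e^{8\alpha^2/v}\big)^{1/2}\big(4e^{-1/(2v)}\big)^{1/2}\le3e^{-1/(5v)}.$$
So the conditioned mixtures differ by $O(e^{-1/(5v)})$ on each cube, and by $O(De^{-1/(5v)})=o(1)$ in all. With Lemma 4, we obtain for large $m$
$$\mathcal R(\mathcal M_0,\mathcal M_\nu,cv)\ge1-9\alpha-o(1)\ge\gamma.$$
Since $\mathcal M_0\subset\mathcal M_\nu$, Theorem 1 follows. ∎

### 6.3 Lower bound in Theorem 3

We generate each sample by rejection sampling from latent Gaussian variables. Under the null, a negative correlation between the latent noises cancels the correlation due to the common density.

We may assume $\rho_1=\delta\ge r^0_m$. Then $D\le D_*\le m^{2d/(4s_f+d)}$, and so
$$\sqrt{D_*}/m\le D_*^{-2s_f/d}=b(D_*)\le C\sqrt{D_*\ell/n}.$$
Thus $n\le Cm^2\ell$. Also $b(D)\le\delta\le m^{-c}$, so (4) gives $n/D\ge m^{c'}$. Finally, $v\le2^dc_1b(D)$. Fix an integer $p$, depending only on $s_f$ and $d$, such that $nv^{p/3}\to0$.

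**Step 1. A link function.** Let $\xi$ be standard normal, and put
$$u^2=1+\tfrac16\log_+(D\ell/m),\qquad p_0=P(u\le\xi\le2u)\ge e^{-3u^2}.$$
Define
$$F(x)=p_0^{-1}P(u^2\le x+u\xi\le2u^2)=e^{-x^2/(2u^2)}E\big[e^{x\xi/u}\,\big|\,u\le\xi\le2u\big].$$
Then $F(0)=1$ and $F'(0)\in[1,2]$. Each derivative of $F$ is bounded on $[-1,1]$, uniformly in $u\ge1$.

There is a function $\chi$ with $\|\chi\|_\infty\le C_1$, where $C_1$ does not depend on $u$, such that
$$F_1(x):=F(x)-1-E\chi(x+\xi)\quad\text{satisfies}\quad|F_1(x)|\le C|x|^{p+1}\ \text{ on }[-1,1].$$
Indeed, the $l$-th derivative of $E\chi(x+\xi)$ at $0$ is $E[\chi(\xi)\mathrm{He}_l(\xi)]$, where $\mathrm{He}_l$ is the Hermite polynomial. The Gram matrix of $\mathrm{He}_0,\dots,\mathrm{He}_p$ for the Gaussian weight on $[-1,1]$ is invertible. A polynomial of degree at most $p$, restricted to $[-1,1]$, can therefore match the derivatives of $F-1$ of orders $0,\dots,p$.

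Choose $\psi\le1/(2+2C_1)$ and $\zeta_k(\theta)=F(\theta_k)-1$. Lemma 4 applies with $\beta=F'(0)$.

**Step 2. Sampling.** Let $\theta,\theta'\in\Theta$. Draw two independent sequences of i.i.d. uniform proposals $(\tilde X_a)$ and $(\tilde Y_a)$. Attach to them sequences $(\xi_a)$ and $(\xi'_a)$, each of which is i.i.d. standard normal given all the proposals. For proposals in cube $k$, put
$$Z_a=\theta_k+\xi_a,\qquad Z'_a=\theta'_k+u\xi'_a.$$
Using independent coins, accept these proposals with the respective probabilities
$$\tfrac12\big[1+\psi_k(\tilde X_a)\big(\chi(Z_a)+F_1(\theta_k)\big)\big],$$
$$p_0\big(1-\psi_k(\tilde Y_a)\big)+\psi_k(\tilde Y_a)\,1\{u^2\le Z'_a\le2u^2\}.$$
Both lie in $[0,1]$ for large $m$. Averaged over the noise, they equal $w_{\zeta(\theta)}(\tilde X_a)/2$ and $p_0w_{\zeta(\theta')}(\tilde Y_a)$.

The first $n$ and $m$ accepted proposals thus have a law in $\mathcal M_*(f_{\zeta(\theta)},f_{\zeta(\theta')})$, whatever the dependence between the two noise sequences. With probability $1-o(1)$, they occur among the first $n'=4n$ and $m'=\lceil2m/p_0\rceil$ proposals.

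**Step 3. Occupation numbers.** Let $n_k,m_k$ count these initial proposals in cube $k$. We claim that, for small $c_1$, the event
$$\mathcal E=\{v^2n_km_k\le u^2\text{ for all }k\}$$
has probability $1-o(1)$. By Chernoff's bound, $\max_kn_k\le8n/D$ with probability $1-o(1)$.

If $D\le m/\ell$, then $u=1$ and likewise $\max_km_k\le Cm/D$.

If $D>m/\ell$, then $u^2\ge\Lambda/6$ and $Em_k\le C\ell e^{-\Lambda/2}$. For $y=C_2\ell/\Lambda$ with $C_2$ large,
$$P(m_k\ge y)\le(e\,Em_k/y)^y\le e^{-\Lambda y/4}=m^{-C_2/4}.$$
As $D\le m^2$, we get $\max_km_k\le y$ with probability $1-o(1)$.

In both cases, (4) gives $u^2\ge c\,b(D)^2n_km_k$ for all $k$. The claim follows from $v\le2^dc_1b(D)$.

**Step 4. The hypotheses.** Under the alternative, take $\theta,\theta'$ independent and the two noise sequences independent. The samples then follow $\mathcal M_0$.

Under the null, take $\theta'=\theta$. Given the proposals, let the noises be jointly Gaussian, with
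$$\mathrm{Cov}(\xi_a,\xi'_{a'})=-v/u$$
if $\mathcal E$ holds, $a\le n'$, $a'\le m'$, and the two proposals lie in the same cube. All other cross-covariances are zero. This is a valid covariance, because on $\mathcal E$ the off-diagonal block of cube $k$ has operator norm $(v/u)\sqrt{n_km_k}\le1$.

Now integrate over the unconditioned Gaussian priors, keeping the proposals fixed in $\mathcal E$. For two initial proposals in the same cube, $\mathrm{Cov}(Z_a,Z'_{a'})$ equals $v-v=0$ under the null and $0$ under the alternative. The covariances within each sequence also agree. Hence, on $\mathcal E$, the initial proposals and their latent variables have *the same joint law* under the two hypotheses.

Deleting $F_1$ from the acceptance rule changes one of the first $n'$ decisions with probability at most $Cnv^{(p+1)/3}=o(1)$ on $\Theta$. After this deletion, the rule involves only the proposals, the latent variables and the coins. Both mixtures are therefore within $o(1)$ of a common law, and Lemma 4 gives
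$$\mathcal R(\mathcal M_*,\mathcal M_0,cv)\to1.$$
Since $\mathcal M_0\subset\mathcal M_*$, Theorem 3 follows. ∎

## References

[1] E. Arias-Castro, B. Pelletier and V. Saligrama, Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension, *J. Nonparametr. Stat.* **30** (2018) 448–471.

[2] Z. Bai and T. Hsing, The broken sample problem, *Probab. Theory Relat. Fields* **131** (2005) 528–552.

[3] A. D. Barbour and P. Hall, On the rate of Poisson convergence, *Math. Proc. Cambridge Philos. Soc.* **95** (1984) 473–480.

[4] M. S. Bartlett, The spectral analysis of two-dimensional point processes, *Biometrika* **51** (1964) 299–311.

[5] R. L. Berger and D. D. Boos, P values maximized over a confidence set for the nuisance parameter, *J. Amer. Statist. Assoc.* **89** (1994) 1012–1016.

[6] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

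[7] C. Butucea and K. Tribouley, Nonparametric homogeneity tests, *J. Statist. Plann. Inference* **136** (2006) 597–639. Numbering refers to the preprint of December 2003.

[8] M. H. DeGroot and P. K. Goel, Estimation of the correlation coefficient from a broken random sample, *Ann. Statist.* **8** (1980) 264–278.

[9] V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*, Springer, 1999.

[10] V. H. de la Peña and S. J. Montgomery-Smith, Decoupling inequalities for the tail probabilities of multivariate U-statistics, *Ann. Probab.* **23** (1995) 806–816.

[11] E. Giné, R. Latała and J. Zinn, Exponential and moment inequalities for U-statistics, *High Dimensional Probability II*, Birkhäuser, 2000, 13–38.

[12] E. Giné and R. Nickl, *Mathematical Foundations of Infinite-Dimensional Statistical Models*, Cambridge University Press, 2016.

[13] Yu. I. Ingster, Asymptotically minimax hypothesis testing for nonparametric alternatives I–III, *Math. Methods Statist.* **2** (1993) 85–114, 171–189, 249–268.

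[14] Yu. I. Ingster, Adaptive chi-square tests, *J. Math. Sci.* **99** (2000) 1110–1119.

[15] A. W. Kemp and C. D. Kemp, An alternative derivation of the Hermite distribution, *Biometrika* **53** (1966) 627–628.

[16] I. Kim, S. Balakrishnan and L. Wasserman, Minimax optimality of permutation tests, *Ann. Statist.* **50** (2022) 225–251.

[17] R. K. Milne and M. Westcott, Further results for Gauss–Poisson processes, *Adv. Appl. Probab.* **4** (1972) 151–176.

[18] W. K. Newey and J. M. Robins, Cross-fitting and fast remainder rates for semiparametric estimation, arXiv:1801.09138 (2018).

[19] V. G. Spokoiny, Adaptive hypothesis testing using wavelets, *Ann. Statist.* **24** (1996) 2477–2498.

[20] Y. Wang, Y. Tang and Z.-S. Ye, Paired or partially paired two-sample tests with unordered samples, *J. R. Stat. Soc. Ser. B* **84** (2022) 1503–1525.

[21] *Two-sample testing with hidden pairing: calibration and detection*, arXiv:2612.23593 (2026).

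## 7 Appendix. Proofs of the deviation inequalities

### 7.1 Proof of Lemma 2

Write $\mathcal L_X(w)=n^{-1}\sum_aw(X_a)-\int wf$, and define $\mathcal L_Y$ likewise. Hoeffding's decomposition [9, Section 3.5] gives
$$U_X(\Pi)=\|\Pi f\|^2+2\mathcal L_X(\Pi f)+\bar U_X,$$
where $\bar U_X$ has the doubly centred kernel. The same holds for $Y$. With $\Pi=H_i$, expanding the cross term gives
$$T_i=\|H_ih\|^2+2\mathcal L_X(H_ih)-2\mathcal L_Y(H_ih)+\bar U_X+\bar U_Y-2\Gamma_i.$$
Below, $(\Pi,D,t)$ stands for either $(H_i,D_i,t_i)$ or $(Q,D_J,t_J)$.

**Linear terms.** The functions $w$ involved are bounded, by (2). By Bernstein's inequality [6] and $\lambda\le D$, with probability at least $1-2e^{-\lambda}$,
$$|\mathcal L_X(w)|\le C\big(\|w\|\sqrt{\lambda/m}+\lambda/m\big)\le\tfrac18\|w\|^2+Ct.$$
The same bound holds for $\mathcal L_Y$.

**Degenerate terms.** We use the inequality of [11, Theorem 3.3], transferred to undecoupled sums by [10, Theorem 1]. Let $u_{aa'}$, $a\ne a'$, be bounded kernels of independent variables, centred in each argument. With probability at least $1-Ce^{-\lambda}$, the absolute value of their sum is at most
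$$C\big(K_1\lambda^{1/2}+K_2\lambda+K_3\lambda^{3/2}+K_4\lambda^2\big).$$
Here $C$ is universal, and:

- $K_1^2=\sum Eu_{aa'}^2$;
- $K_2$ is the norm of the array as an operator on the direct sum of the $L_2$ spaces;
- $K_3^2$ is the supremum of the row and column sums of conditional second moments;
- $K_4=\max\|u_{aa'}\|_\infty$.

We apply this to $\bar U_X$ and $\bar U_Y$. In $\mathcal M_\nu$, we also apply it to $\Gamma_i$ with its $\nu$ matched terms removed. There the independent variables are the pairs and the unpaired observations. Shuffling has no effect, since the statistics are symmetric in each sample.

In all three cases the doubly centred kernel is bounded by $CD$. Its conditional second moments are at most $CD$, because $\int\Pi(x,y)^2dy=\Pi(x,x)$. Its operator norm is at most $L$, because $\Pi$ is a projection and $f,g\le L$. After normalization, the bound becomes
$$C\Big(\frac{\sqrt{D\lambda}}m+\frac\lambda m+\frac{\sqrt{D\lambda^3}}{m^{3/2}}+\frac{D\lambda^2}{m^2}\Big)\le Ct,$$
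since $\ell\le D\le m^2/\ell$ and $\lambda\le3\log\ell$. This proves (9). It also gives $|U_X(Q)-\|Qf\|^2|\le\frac14\|Qf\|^2+Ct_J$ and its analogue for $Y$, hence (8).

**Matched terms.** These play the role of the own-observation bias in semiparametric estimation [18]. A matched pair contributes to $nm\,\Gamma_i$ the amount
$$H_i(X,Y)-H_ig(X)-H_if(Y)+\langle H_if,H_ig\rangle\in[-2L,\ D_i+L].$$
Since $\nu/(nm)\le1/m\le t_i$, (10) follows. ∎

### 7.2 Proof of Lemma 3

**Choice of parameters.** Put $D=D_i$, $i'=\lfloor i/2\rfloor$, $K=L+1$ and $\Delta=\|H_ih\|^2$. Let $f_k,g_k,c_k\in[1,K]$ be the values of $1+H_if$, $1+H_ig$ and $1+H_{i'}f$ on cube $k$.

Take $\varepsilon=C_0\sqrt{D\ell/n}$. By (4) and (12), $\varepsilon\le Cr\ell/\Lambda$, so $\varepsilon$ is polynomially small in $m$. For $C_0$ large, Bernstein's inequality and $D_{i'}\le\sqrt D$ show that
$$\Omega=\big\{N\le m,\ \max_k|\hat f_k-f_k|\le\varepsilon,\ \max_k|\hat c_k-c_k|\le\varepsilon D^{-1/4}\big\}$$
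has probability $1-o(1)$.

For $f\in\mathcal B^{s_f}$, (3) with $l=\lfloor i/4\rfloor$ gives $\|f-H_{i'}f\|\le R2^{-ls_f}+C2^{l-i'}$. Since $D>m/\ell$, we can fix $\eta\in(0,1)$ such that, for large $m$,
$$\varepsilon\vee D^{-1/4}\vee\sup_{f\in\mathcal B^{s_f}}\|f-H_{i'}f\|\le m^{-2\eta}. \tag{16}$$
Finally, set
$$q=1\vee\Big\lfloor\frac{\eta\ell}{2(\Lambda+\log K)}\Big\rfloor,\qquad W=(Ke^\Lambda)^q.$$
Then $c\ell/\Lambda\le q\le\ell$, whence
$$\varepsilon/q\le Cr. \tag{17}$$
If $q=1$, then $\Psi_k=0$, and the terms involving $\Psi_k$ below are absent. If $q\ge2$, then $W\le m^{\eta/2}$.

**The statistic at the true parameters.** Extend the $Y$-sample by fictitious i.i.d. observations, which changes nothing on $\Omega$. The $M_k$ are then independent Poisson variables with means $\mu g_k$. For $p\le q$, we have $p/\mu\le e^\Lambda$, and therefore
$$EG_{k,p}=g_k^p,\qquad EG_{k,p}^2=\sum_{l=0}^p\binom pl^2l!\,g_k^{2p-l}\mu^{-l}\le g_k^p(g_k+p/\mu)^p\le W^2.$$
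With $z=g_k/f_k-1$, Taylor's formula gives
$$0\le E\Psi_k(f_k)=\frac{f_k}q\big((1+z)^q-1-qz\big)\le W(g_k-f_k)^2. \tag{18}$$

Let $T^0=D^{-1}\sum_k\Phi_k(f_k,c_k)$. The variable $G_{k,2}-2f_kG_{k,1}+f_k^2$ has mean $(g_k-f_k)^2$ and variance
$$2g_k^2/\mu^2+4g_k(g_k-f_k)^2/\mu.$$
By (18), the terms in $\Psi_k$ change $ET^0$ by at most $2m^{-\eta}W\Delta=o(1)\Delta$. Their average has standard deviation at most $4m^{-\eta}WD^{-1/2}\le C\sqrt D/m$, because $D>m/\ell$. Using $\sqrt{\Delta/m}\le\Delta D^{-1/2}+\sqrt D/m$ and (6), we get
$$E|T^0-\Delta|\le o(1)\Delta+C\sqrt{\Delta/m}+C\sqrt D/m\le o(1)\Delta+Cr. \tag{19}$$
On $\Omega$, the point $(f_k,c_k)$ is allowed in the infimum, so $\tilde T_i\le T^0$. When $f=g$, (19) and Markov's inequality prove the first assertion.

**The effect of the infimum.** Let $f\in\mathcal B^{s_f}$. On $\Omega$, each allowed point satisfies $|x-f_k|\le2\varepsilon$ and $|y-c_k|\le2\varepsilon D^{-1/4}$. Let $\Xi$ be the average over $k$ of the supremum of $|\Phi_k(x,y)-\Phi_k(f_k,c_k)|$ over these deterministic ranges, with $x\in[1,K]$. Then $\tilde T_i\ge T^0-\Xi$ on $\Omega$.

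The variable $\Xi$ is a function of the $M_k$ alone, so its law does not depend on how the samples are coupled. We claim that
$$E\Xi\le C\varepsilon/q+o(1)\Delta. \tag{20}$$

For $q=1$, this follows from $\partial_x\Phi_k=-2(G_{k,1}-x)$. Let $q\ge2$. On $[1,K]$,
$$|\Psi_k|+|\Psi_k'|\le\bar\Psi_k:=2G_{k,q}+G_{k,1}+K+1,\qquad E\bar\Psi_k\le5W.$$
Moving $y$ to $c_k$ changes $\Phi_k$ by at most $4\varepsilon D^{-1/4}\bar\Psi_k$. We then move $x$ to $f_k$, distinguishing two kinds of cubes.

The cubes with $|f_k-c_k|>m^{-\eta}/2$ form a proportion at most $4m^{-2\eta}$, by (16). On them, $\Phi_k(\cdot,c_k)$ has Lipschitz constant at most $C\bar\Psi_k$.

On the other cubes, $\tau'(x-c_k)=1$ throughout the range of $x$. The terms in $G_{k,1}$ then cancel:
$$\partial_x\Phi_k(x,c_k)=-\frac2q\big(G_{k,q}x^{1-q}-x\big)-2\tau(x-c_k)\Psi_k'(x).$$
Since $q\varepsilon\to0$, we have $x^{1-q}\le2f_k^{1-q}$. Both $f_k$ and $g_k$ average to $2$, so (18) gives
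$$\frac1D\sum_kEG_{k,q}\,f_k^{1-q}=\frac1D\sum_k\big[f_k+q(g_k-f_k)+qE\Psi_k(f_k)\big]\le2+qW\Delta.$$
Collecting these bounds,
$$E\Xi\le C\varepsilon\big[q^{-1}+W\Delta+W(m^{-\eta}+D^{-1/4})\big].$$
By (16), $\varepsilon W\to0$ and $W(m^{-\eta}+D^{-1/4})\le2m^{-\eta/2}\le1/q$ for large $m$. This proves (20).

By (17), (19) and (20), $E(|T^0-\Delta|+\Xi)\le o(1)\Delta+Cr$. Markov's inequality now gives $\tilde T_i\ge\Delta/2-Cr$ with probability at least $1-\gamma/4$ for large $m$. ∎
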